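# Mobile Robot Sensory Coverage Among Polygonal Obstacles: Efficiency Bounds Governed by the Local Obstacle Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point robot with a line-of-sight sensor of range $r$ must observe $n$ targets along a shortest path in a planar polygonal environment with $h$ obstacles and $m$ vertices. The path length bound of Fourney, Burdick and Rimon for this problem has a coefficient that diverges as the viewing regions become thin, and an additive term of order $rm$. This paper removes both. One polynomial time algorithm finds a path of length $O(l_{opt}+rh)$. A second finds a path of length $O(\log^2(\kappa+2))\cdot l_{opt}$, where $\kappa$ is at most the largest number of obstacles that meet one disc of radius $r$. The second algorithm reduces the problem to group Steiner tree instances of size polynomial in $\kappa$. Its exponent 2 uses a recent preprint of Belgi and Nutov, while classical algorithms give exponent 3. The ratio is thus constant whenever $\kappa$ is bounded, whatever the obstacle shapes. Unless P = NP, no approximation scheme exists even in a simple polygon, the ratio must grow at least logarithmically in $\kappa$, and the term $rh$ cannot be lowered to $rh^{1-\delta}$. The hidden constants in the upper bounds are absolute but not optimized.

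## I. Introduction

Inspection robots are sent to look at valves, welds, junction boxes and other known locations. Their sensors have finite range and cannot see through walls. A planner must decide where each target is observed, and in what order, so that the resulting path is short.

This paper treats the problem for a point robot in a 2-D polygonal environment. Obstacles cause the main difficulty. They can turn the region from which a target is visible into a collection of thin spikes, and the area arguments that work for circular sensing regions then give almost no information. We show that, up to a constant factor, the shapes of the obstacles need not enter the guarantee. It is enough to know how many of them can lie close together.

**Related work:** Fourney, Burdick and Rimon [12] analyze three coverage problems. Two are obstacle free, with leading coefficients $10/3$ and $15$. The third and most general allows polygonal obstacles. For it, their Proposition 4 gives

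$$
l\ \le\ \frac53\Big(\big(1+8\tfrac{r^2}{\bar\rho^{2}}\big)\,l_{opt}+2rm\Big)+\Big(\frac{40\pi}{3}\frac{r^2}{\bar\rho^{2}}+2\Big)r, \tag{1}
$$

where $\pi\bar\rho^2$ measures the average area of a family of disjoint viewing regions. Neither $r/\bar\rho$ nor $rm/l_{opt}$ is bounded, even when there is a single obstacle.

Without obstacles the problem is a traveling salesperson problem with disc neighborhoods. Constant ratios are known for equal discs [6] and for arbitrary discs [7], and disjoint equal discs admit an approximation scheme [6], [20]. In the related watchman route problem the whole environment must be seen. For unlimited range, Mitchell [16] gives ratio $O(\log^2 m)$ and a logarithmic lower bound. Limited range versions are studied in [17] and [10]. The constant ratio of [10] for general polygons requires a bounded ratio of the range to the shortest edge.

A general approach is to discretize the viewing regions and solve a group Steiner tree problem. The classical algorithm [13], [9] loses three logarithmic factors. Belgi and Nutov [3], improving a bound of Hajiaghayi and Yun, recently obtained ratio $O(\log^2 g)$ for $g$ groups. With one group per target this is $O(\log^2 n)$, even in a simple polygon. We know of no earlier constant ratio for limited range coverage of targets in arbitrary simple polygons.

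**Paper contributions and format:** We prove two bounds, each achieved in polynomial time on every instance. Theorem 4 gives

$$
l=O\big(l_{opt}+h\cdot\min\{r,l_{opt}\}\big). \tag{2}
$$

This eliminates $\bar\rho$ from (1) and replaces the number of vertices by the number of obstacles. Theorem 8, the main result, has no additive term:

$$
l=O\big(\log^2(2+\min\{\kappa,n\})\big)\cdot l_{opt}. \tag{3}
$$

Here $\kappa\le h$ is the largest number of obstacles that meet one disc of radius $r$, not counting obstacles whose diameter exceeds a fixed multiple of $r$. Bound (3) uses the preprint [3] as a black box. The classical algorithm instead gives ratio $O(\log^3(\kappa+2))$, and exhaustive search gives an absolute constant in time exponential only in a power of $\kappa$.

Two lower bounds limit further progress, assuming P $\ne$ NP. There is no approximation scheme when $h=0$ (Proposition 9). Some logarithmic factor is needed in (3), and the exponent of $h$ in (2) cannot be lowered (Proposition 10).

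The improvements are asymptotic. We have not optimized the constants or implemented the algorithms, and we claim no improvement for obstacle free instances.

Section II states the problem. Section III treats simple polygons. Section IV turns a network that passes near all viewing regions into one that meets them, and proves (2). Section V compresses the targets into few groups, and Section VI localizes this step to prove (3). Section VII states the lower bounds. Three proofs are given in the appendices.

## II. Formulation of the Sensory Coverage Problem

This section fixes the model and replaces paths by networks.

The free space $F$ is a *polygonal domain*: a compact connected planar region bounded by $h+1$ disjoint simple polygons with $m$ vertices in total. The $h$ bounded components of $\mathbb R^2\setminus F$ are the *obstacles*. An unbounded environment can be enclosed in a box containing all obstacles and sensing discs.

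Write $d(x,y)$ for the length of a shortest path in $F$. In Sections II–VI, distance means $d$ unless it is called Euclidean. A point *sees* another if the segment between them lies in $F$. The *viewing region* of a target $T_i\in F$ is

$$
V_i=\{x\in F:\ T_i\text{ sees }x,\ \|x-T_i\|\le r\}.
$$

It is compact and star-shaped about $T_i$. If it misses $\partial F$, it is a full disc of radius $r$.

**Coverage problem** (Problem #3 of [12])**:** Find a shortest path in $F$ that starts at $s=T_1$, meets every $V_i$, and ends in $V_n$. Its length is $l_{opt}$.

**Local obstacle count:** Let $\kappa$ be the largest number of obstacles of diameter at most $c_0r$ that meet one Euclidean disc of radius $r$. The absolute constant $c_0$ is fixed in Section VI.

We use the real RAM model. Shortest paths, viewing regions and distances to them can be computed in polynomial time by standard methods [15].

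**Covers:** A *network* is a connected union of finitely many segments and circular arcs, possibly a single point. Its length is written $|X|$. A *cover* is a network in $F$ that contains the *root* $s$ and meets every $V_i$. Throughout, $\Gamma$ is a shortest cover and $\tau=|\Gamma|$. It is a Steiner tree on $s$ and one point of each $V_i$, so it has $O(nm)$ segments.

Clearly $\tau\le l_{opt}$. Conversely, a cover $X$ gives a feasible path of length at most $3|X|$: traverse $X$ twice and then walk to $V_n$. It therefore suffices to find short covers. The computable quantity $L_0=\max_i d(s,V_i)$ satisfies

$$
L_0\le\tau\le nL_0 .
$$

The case $L_0=0$ is trivial. Spanning trees below are taken in the metric $d$ and drawn with shortest paths.

**Lemma 1:** *Let the points of $Y$ lie within distance $a$ of $\Gamma$ and be pairwise more than $4a$ apart. Then $\#Y\le 1+\tau/a$, and a minimum spanning tree of $Y\cup\{s\}$ has length at most $4\tau+2a$.*

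**Proof:** The nearest points on $\Gamma$ are pairwise more than $2a$ apart and lie on a closed walk of length $2\tau$. This bounds $\#Y$. Joining $Y$ to $\Gamma$ gives a network of length at most $2\tau+a$, and a minimum spanning tree is at most twice as long. $\square$

## III. Sensory Coverage in a Simple Polygon with Perimeter Bound

This section works in a simple polygon $P$ with $m$ vertices and root $s$. The quantities $\Gamma,\tau,L_0$ refer to $P$. The regions $V_i\subseteq P$ may be viewing regions of another domain, since the argument needs only that they are compact and star-shaped. We grow a polygon $K\subseteq P$ until it meets all of them. If $L_0=0$ we take $K=\{s\}$.

**Grid chords:** Lay a square grid of spacing $\delta=L_0/(nm)$. Shift it so that no grid line contains $s$ or a vertex of $P$, and no grid vertex lies on $\partial P$. A *chord* is a component of the intersection of $P$ with a grid line. For a chord $c$, let $\mathrm{far}(c)$ be the component of $P\setminus c$ that does not contain $s$. Each chord is either *locked* or *unlocked*, and

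$$
K=P\setminus\bigcup_{c\text{ locked}}\mathrm{far}(c).
$$

A chord crosses each other chord at most once, so it meets $K$ in one segment or not at all. For an unlocked chord, this segment has its ends on $\partial K$ and is otherwise interior to $K$. Locking one more chord therefore either cuts $K$ along one segment or leaves it unchanged. By induction, $K$ is a simple polygon containing $s$.

Call a locked chord *active* if it meets $K$. It then carries exactly one edge of $K$. Three facts will be used.

(a) *Each point of $P\setminus K$ lies in $\mathrm{far}(c)$ for an active $c$.* Locking only the active chords gives a connected polygon $K'\supseteq K$. For every other locked chord $c$, the closed set $c\cup\mathrm{far}(c)$ misses $K$. So $K$ is open and closed in $K'$, and $K=K'$.

(b) *For distinct parallel active chords, the sets $c\cup\mathrm{far}(c)$ are disjoint.* Otherwise one of the two chords would lie on the far side of the other and would miss $K$.

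(c) *If $c$ is active, then $c\setminus K$ lies in the far sides of at most two active chords perpendicular to $c$.* These are the chords that cross $c$ at the ends of $c\cap K$. We call them the *neighbors* of $c$.

**Algorithm 1: Grow Polygon**

1. Lock all chords.
2. While some $V_i$ misses $K$, choose an active $c$ with $T_i\in\mathrm{far}(c)$. Unlock $c$, its neighbors and their neighbors, all at once.
3. Return $K$.

**Perimeter bound:** The analysis follows the classical argument for hitting sets of bounded size [2]. Every step unlocks at most seven chords, and $\Gamma$ must meet one of them.

**Lemma 2:** *Algorithm 1 computes in polynomial time a polygon $K\subseteq P$ that contains $s$, meets every $V_i$, and has perimeter $O(\tau)$.*

**Proof:** Consider one step, and follow a segment of $V_i$ outward from $T_i$. The segment misses $K$. If it leaves $\mathrm{far}(c)$, it does so at a point $u\in c$, and by (c), $u\in\mathrm{far}(c')$ for a neighbor $c'$. If it later leaves $\mathrm{far}(c')$, it does so at a point $u'\in\mathrm{far}(c'')$ for a neighbor $c''$ of $c'$.

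The chord $c''$ is equal or parallel to $c$, so $u\notin\mathrm{far}(c'')$ by (b). Thus the segment met $c''$ before $u'$. It cannot meet $c''$ again, so it stays in $\mathrm{far}(c'')$.

Hence $V_i$ lies in the far sides of the chords unlocked in this step. Since $\Gamma$ joins $s$ to $V_i$, it meets one of these chords. No chord is unlocked twice, and $\Gamma$ meets at most $2\tau/\delta+O(nm)=O(\tau/\delta)$ chords. So $O(\tau/\delta)$ chords are unlocked in total.

Every far side contains a vertex of $P$. By (b) there are at most $2m$ active chords, so $K$ has at most $5m$ vertices. Cut $\partial K$ at its vertices and at its crossings with grid lines. Each piece has length at most $\sqrt2\,\delta$. Each cut point other than a vertex is an end of $c\cap K$ for an unlocked chord $c$. The perimeter is therefore $O(\delta m+\tau)=O(\tau)$.

This bound holds at every stage, so only $O(\tau/\delta)=O(n^2m)$ grid lines near $s$ are ever needed. The number of steps is also $O(n^2m)$. $\square$

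## IV. Sensory Coverage Among Obstacles with Additive Path Length Bound

This section returns to $F$. We are given a polygonal network $B\subseteq F$ through $s$ and a number $\eta>0$ with $d(B,V_i)\le\eta$ for all $i$. We extend $B$ to a cover by reducing to simple polygons. Put

$$
\Lambda=|B|+(h+1)\eta .
$$

If $n\eta\le|B|$, we simply join every $V_i$ to $B$, at cost at most $|B|$. Assume from now on that $|B|<n\eta$.

**Fence construction:** Choose a set $S\subseteq B$ of $O(|B|/\eta+1)$ points such that all of $B$ is within distance $\eta$ of $S$. Let $f(x)$ be the least $\ell_1$-length of a path in $F$ from $x$ to $S$. Then $f(x)$ is the minimum of $f(v)+\|x-v\|_1$ over the vertices of $F$ and the points of $S$ that see $x$. So $f$ is piecewise linear, with polynomially many pieces and gradient of norm $\sqrt2$. Moreover $f<3\eta$ on $B$ and at some point of each $V_i$.

The set $\{f\le4\eta\}$ has area $O(\eta|B|+\eta^2)$. By the coarea formula there is a $t\in(3\eta,4\eta)$, not attained at any vertex of a piece, such that $\{f=t\}$ has length $O(|B|+\eta)$. This length is piecewise linear in $t$, so $t$ can be computed.

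Let $N=\{f\le t\}$. It is a polygonal domain that contains $B$ and meets every $V_i$. Each of its points is joined to $B$ inside $N$ by a path of length at most $4\eta$. The components of $\{f=t\}$, called *fronts*, are closed curves or arcs with both ends on $\partial F$. Each front borders one component of $F\setminus N$.

Call a component of $F\setminus N$ a *dead end* if it has only one front and every boundary polygon of $F$ that it meets also meets $N$. The fronts of the other components are *fences*.

There are at most $3h+1$ fences. Indeed, cutting along all but one front of each component leaves $F$ connected, whereas a closed curve or $h+1$ disjoint arcs would disconnect it. So the components with several fronts have at most $2h$ fronts in total. Each remaining component that is not a dead end contains a whole boundary polygon, and there are $h+1$ such polygons.

Let $W\subseteq N$ consist of $B$, the fences, and a path of length at most $4\eta$ from each fence to $B$. Then $|W|=O(\Lambda)$.

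**Separating the blocks:** Let $U$ be the union of $N$ and the dead ends. It is a polygonal domain, and a path in $F$ can leave it only through a fence. Call the components of $\mathbb R^2\setminus U$ *blocks*. Each is bounded by a simple polygon. There are $O(h+1)$ blocks, since each is a union of components of $\mathbb R^2\setminus F$ and of $F\setminus U$.

A boundary polygon of $F$ that meets a dead end contains both ends of its front. So a dead end touches at most one component of $\mathbb R^2\setminus F$ and cannot link two blocks. Distinct blocks therefore lie in distinct components of $\mathbb R^2\setminus N$.

We separate the blocks using the standard fact that loops built from shortest paths generate all cycles [8]. Triangulate $N$ with edges of length at most $\eta$. Polynomially many triangles suffice because $\#S=O(n)$. For each vertex $v$ fix a path $p_v$ from $s$ to $v$, which runs first in $B$ and then for length at most $4\eta$ in $N$. Each edge $uv$ defines the closed walk $p_u\cdot uv\cdot p_v^{-1}$.

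Suppose two blocks lie in the same *face* of $W$, meaning a component of $\mathbb R^2\setminus W$. Some boundary polygon of $N$ has different winding numbers about the two blocks. This polygon is the sum of the closed walks of its edges, so one of those walks also has different winding numbers about them. Adding that walk to $W$ separates the two blocks and costs at most $9\eta$. After $O(h+1)$ additions, every face contains at most one block, and still $|W|=O(\Lambda)$.

**Covering inside a face:** Every $V_i$ that misses $W$ lies in $U$ and in a single face. Let $\Omega$ be a face containing a block $O$. Its boundary $\partial\Omega$ is connected because $W$ is connected.

If $O$ is unbounded, run Algorithm 1 in the simple polygon $\mathbb R^2\setminus O$, for the regions lying in $\Omega$, with a root on $\partial\Omega$.

If $O$ is bounded, so is $\Omega$, since the unbounded face holds the unbounded block. Take a square $Q$ of side $O(|\partial\Omega|)$ with $\overline\Omega$ in its interior. Let $J$ consist of $\partial Q$ and two vertical segments that run outward to it from a highest and a lowest point of $\partial O$. These segments meet $\partial\Omega$ and split $Q\setminus O$ into simple polygons $P_1,P_2$. Each region in $\Omega$ that misses $J$ lies in one $P_j$. Run Algorithm 1 in each $P_j$ for these regions, with a root on $J$.

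In either case, let $X_\Omega$ consist of $\partial\Omega$, the set $J$ if it was used, the boundaries of the returned polygons, and a segment inside each such polygon from its root to its boundary.

**Algorithm 2: Complete Cover**

1. Construct the fences and separate the blocks, obtaining $W$.
2. Let $X$ be the union of $W$ and the sets $X_\Omega\cap\overline\Omega$.
3. Among the regions that miss $X$, choose a maximal disjoint family. Add to $X$ a minimum spanning tree of $s$ and their targets, together with the boundary circle and one radius of each.

Step 3 is the disc construction of [6], also used in [12]. The proof below shows that the regions it receives are discs.

**Proposition 3:** *Algorithm 2 computes in polynomial time a cover of length $O(|B|+\tau+(h+1)\eta)$.*

**Proof:** For a face $\Omega$ with block $O$, put $\Gamma_\Omega=\partial\Omega\cup(\Gamma\cap U\cap\Omega)$. A path in $\Gamma$ from a point of $U\cap\Omega$ toward $s$ stays in $U\cap\Omega$ until it reaches $W$. So $\Gamma_\Omega$ is connected. It avoids $O$ and meets every region lying in $\Omega$. When $O$ is bounded, $(\Gamma_\Omega\cup J)\cap P_j$ is connected as well, because $\Gamma_\Omega$ meets $J$ and can leave $P_j$ only through the arc $J\cap P_j$.

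Lemma 2 therefore gives $|X_\Omega|=O(|\Gamma_\Omega|)$. Also $\sum_\Omega|\Gamma_\Omega|\le2|W|+\tau$.

The network $X_\Omega$ avoids $O$, the only block in $\Omega$, so $X_\Omega\cap\overline\Omega\subseteq F$. Each point of this set is joined to $\partial\Omega$ within it. After Step 2, $X$ is thus a network in $F$ of length $O(\Lambda+\tau)$.

Suppose that $V_i$ misses $X$. Either its face $\Omega$ has no block, or $V_i$ lies in $\Omega\cap\operatorname{int}K$ for a returned polygon $K$. In both cases $V_i$ lies in an open set of diameter $O(\Lambda+\tau)$ that avoids all blocks and so lies in $F$. Hence $V_i$ is a disc of radius $r$, and $r=O(\Lambda+\tau)$.

The $q$ disjoint discs of Step 3 lie in the Euclidean $2r$-neighborhood of $\Gamma$, whose area is $O(r\tau+r^2)$. So $qr=O(\tau+r)$. The spanning tree has length at most $2(\tau+qr)$, and Step 3 adds $O(\tau+r)$ in total. By maximality, every remaining disc meets one of the added circles. $\square$

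**Path length approximation bound:** A coarse choice of $B$ already gives (2).

**Theorem 4:** *A feasible path of length $O(l_{opt}+h\min\{r,l_{opt}\})$ can be computed in polynomial time.*

**Proof:** If $L_0\le r$, apply Proposition 3 with $B=\{s\}$ and $\eta=L_0\le\min\{r,\tau\}$. Otherwise $r<\tau$. Take a maximal set of targets pairwise more than $4r$ apart, and let $B$ be a minimum spanning tree of these targets and $s$. By Lemma 1, $|B|\le6\tau$. Apply Proposition 3 with $\eta=4r$. $\square$

## V. Fewer Groups than Targets

By Proposition 3, it suffices to pass within distance $O(\tau/(h+1))$ of every viewing region. This section shows that, at this accuracy, the $n$ targets can be replaced by $(h+2)^{O(1)}$ requirements.

Fix a guess $L>0$ for $\tau$ and put $\eta=L/(h+1)$. Rotate the axes so that no two vertices of $F$ share a coordinate.

**The chord graph:** Contract each component of the intersection of $F$ with each vertical line to a point. The result is a graph $R$, the Reeb graph of the $x$-coordinate, which can be read off the trapezoidal decomposition of $F$. It is connected, has maximum degree three, and has $h$ independent cycles. Measure its edges by their horizontal extent. The projection $\pi:F\to R$ does not increase lengths, and it maps each nonvertical segment onto a simple path.

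**Gates and anchors:** The next lemma identifies a short list of places near which each target may be assumed to be observed.

**Lemma 5:** *One can compute in polynomial time a set $\Sigma$ of $O((h+1)^2)$ axis-parallel segments in $F$ of length at most $\eta$, called gates, and points $a_i\in V_i$, called anchors, with the following property. If $L\ge\tau$, then for every $i$, $\Gamma$ passes within $4\eta$ either of $a_i$ or of the midpoint of a gate that meets $V_i$.*

**Proof:** Take a shortest path tree of $R$ rooted at $\pi(s)$. Each of its $h$ fundamental cycles is covered by two shortest paths from $\pi(s)$. So the points of $R$ that lie on cycles and within $4L$ of $\pi(s)$ form a set of length at most $8hL$.

Lay a grid of spacing $\eta$ and define its chords in $F$ as in Section III. A vertical chord that does not disconnect $F$ projects to a cycle of $R$. Averaging over shifts, as in [14], gives a shift for which at most $8hL/\eta=8h(h+1)$ such chords lie within distance $4L$ of $s$. The count is piecewise constant in the shift, so such a shift can be computed. Choose the horizontal lines in the same way. We may assume that no grid line contains $s$, a target or a vertex of $F$, and that no grid vertex lies on $\partial F$.

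Call a chord a *neck* if it disconnects $F$ and contains no grid vertex. Necks are pairwise disjoint and shorter than $\eta$. Cut all other chords at the grid vertices, and let $\Sigma$ consist of the pieces within distance $4L$ of $s$. Of these, $O((h+1)^2)$ end at a grid vertex. The rest are whole chords that do not disconnect $F$, and these were just counted.

Let $\mathcal N_i$ be the set of necks that lie within distance $4L$ of $s$, meet $V_i$, and separate $T_i$ from $s$. Their far sides are nested. If $\mathcal N_i$ is empty, put $a_i=T_i$. Otherwise let $a_i$ be a point of $V_i$ on the neck with the largest far side. Every path from $s$ to $T_i$, or to a neck of $\mathcal N_i$, meets this neck. Hence

$$
d(a_i,\Gamma)\le d(y,\Gamma)+\eta\quad\text{whenever $y=T_i$ or $y$ lies on a neck of }\mathcal N_i. \tag{4}
$$

Now let $L\ge\tau$ and take $x\in\Gamma\cap V_i$. Let $x'$ be the first point on the segment from $T_i$ to $x$ with $d(x',\Gamma)\le\eta$. If $\|T_i-x'\|\le2\eta$, then (4) gives $d(a_i,\Gamma)\le4\eta$.

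Otherwise, within the last $2\eta$ before $x'$, the segment crosses a chord $c$ transversally at a point $y\ne x'$. Then $y\in V_i$, $\ \eta<d(y,\Gamma)\le3\eta$, and $d(s,y)\le4L$. If $c$ is not a neck, then $y$ lies on a gate, whose midpoint is within $4\eta$ of $\Gamma$.

If $c$ is a neck, then $\Gamma$ misses it, because $|c|<\eta<d(y,\Gamma)$. So $x$ and $s$ lie on the same side of $c$. The segment $T_ix$ crosses $c$ once, so $c\in\mathcal N_i$, and (4) applies. $\square$

**Visibility patterns:** The following count does not depend on $n$ or $m$. It is proved in Appendix A. Valtr [21] bounds the VC-dimension for the related visibility of points.

**Lemma 6:** *Fix $q$ vertical segments in $F$ whose lines contain no target or vertex. For each target, record which of the segments contain a point that it sees, ignoring the range. At most $(q+h+2)^{O(1)}$ different records occur.*

The *pattern* $\Pi_i$ of $T_i$ is the set of midpoints of the gates $\sigma$ such that $T_i$ sees a point of $\sigma$ and the Euclidean distance from $T_i$ to $\sigma$ is at most $r$. Patterns have three properties.

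- Every gate that meets $V_i$ contributes to $\Pi_i$.
- Every point of $\Pi_i$ is within $2\eta$ of $V_i$. Indeed, the visible point of its gate is at most $r+\eta$ from $T_i$, and so within $\eta$ of $V_i$.
- There are $(h+2)^{O(1)}$ distinct patterns. This follows from Lemma 6 in both axis directions, and from the sign pattern bound quoted in Appendix A for the distance condition.

**Group construction:** In the *group Steiner tree problem* one is given a finite metric space and subsets called groups, and seeks a shortest tree that meets every group. We build such an instance from the patterns and anchors.

**Algorithm 3: Compressed Cover**

For each $L=2^jL_0$ with $0\le j\le\lceil\log_2n\rceil$:

1. Compute the gates, anchors and patterns.
2. For each pattern $\Pi$, choose among the anchors of its targets a maximal set $Y$ of points pairwise more than $16\eta$ apart. If $\#Y\le h+2$, create the groups $\Pi\cup\{y\}$ for $y\in Y$. Otherwise create the single group $\Pi$, and abandon this $L$ if $\Pi$ is empty.
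3. Let $Z$ consist of $s$ and all points of the groups. Enlarge each group by all points of $Z$ within $16\eta$ of it. Add the group $\{s\}$.
4. Solve this instance on $(Z,d)$ approximately, and draw the tree as a network $B$.
5. Apply Algorithm 2 to $B$ with distance parameter $32\eta$.

Return the shortest cover found.

**Proposition 7:** *The instances in Step 4 have $(h+2)^{O(1)}$ points and at most $\min\{n+1,(h+2)^{O(1)}\}$ groups. If they are solved within a factor $\alpha$, Algorithm 3 returns a cover of length $O(\alpha\tau)$. All other steps take polynomial time.*

**Proof:** The size bounds follow from the pattern count and from the fact that each pattern creates no more groups than it has targets.

For every $i$, some group of Step 2 has all its points within $16\eta$ of $V_i$. Thus $d(B,V_i)\le32\eta$, and every completed round returns a cover.

Consider a round with $\tau\le L\le2\tau$. We claim that every group of Step 2 has a point within $4\eta$ of $\Gamma$. For a group $\Pi\cup\{y\}$ this is Lemma 5. If $\#Y>h+2$, Lemma 1 shows that some anchor in $Y$ is more than $4\eta$ from $\Gamma$. Lemma 5, applied to its target, then gives the required point of $\Pi$. In particular, the round is not abandoned.

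Among the points of $Z$ within $4\eta$ of $\Gamma$, take a maximal set pairwise more than $16\eta$ apart. It meets every enlarged group. By Lemma 1, this set and $s$ have a spanning tree of length at most $4\tau+8\eta\le12L$. Hence $|B|\le12\alpha L$. Since $(h+1)\eta=L$, Proposition 3 gives a cover of length $O(\alpha\tau)$. $\square$

## VI. Sensory Coverage with Local Path Length Bound

This section replaces $h$ by $\kappa$. We divide the targets into clusters of diameter $O(r)$ and solve each cluster inside a square.

**Target clusters:** We use the sparse cover theorem [5] (see also [11]). For any edge-weighted planar graph and any $\Delta>0$, one can compute in polynomial time vertex sets of diameter $O(\Delta)$ such that every ball of radius $\Delta$ lies in one set and every vertex lies in $O(1)$ sets.

Overlay the shortest paths between all pairs of targets, with vertices at the crossings. The resulting planar graph realizes $d$ on the targets. Apply the theorem with $\Delta=4r$, and let $\beta\ge2$ be an absolute constant such that the diameters are at most $\beta r$. Assign each target to one set that contains its $4r$-ball. The targets assigned to the same set form a *cluster* $C$, and any one of them is its root $s_C$.

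If $L_0\le r$, we use instead a single cluster containing all targets, with root $s$. In both cases every target is within $\beta r$ of its root.

**Local domains:** Take a square centered at $s_C$ with a generic half-side between $(\beta+3)r$ and $(\beta+4)r$. Let $F_C$ be the component containing $s_C$ of its intersection with $F$. This polygonal domain contains every point within distance $(\beta+2)r$ of $s_C$. So the targets of $C$ have the same viewing regions in $F_C$ as in $F$.

The obstacles of $F_C$ are obstacles of $F$ that lie wholly in the square. Set $c_0=3(\beta+4)$. The square has diameter below $c_0r$ and is covered by $O(1)$ discs of radius $r$. Hence $F_C$ has $O(\kappa)$ obstacles.

**Algorithm 4: Local Cover**

1. Form the clusters.
2. Run Algorithm 3 in each $F_C$, for the targets of $C$, with root $s_C$.
3. Add a minimum spanning tree of $s$ and the roots, and convert the resulting cover to a path.

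**Path length approximation bound:** Group Steiner tree with $p$ points and $g\ge2$ groups has a polynomial time $O(\log^2g)$-approximation [3], and a randomized polynomial time $O(\log^2p\log g)$-approximation [13], [9]. It can also be solved exactly by trying all $2^p$ point sets.

**Theorem 8:** *Algorithm 4 runs in polynomial time, apart from polynomially many group Steiner tree instances with $(\kappa+2)^{O(1)}$ points and at most $\min\{n+1,(\kappa+2)^{O(1)}\}$ groups. If these are solved within a factor $\alpha$, it returns a feasible path of length $O(\alpha)\cdot l_{opt}$. The coverage problem can therefore be approximated within a factor*

1. *$O(\log^2(2+\min\{\kappa,n\}))$ in polynomial time, using [3];*
2. *$O(\log^3(\kappa+2))$ in randomized polynomial time, using [13], [9];*
3. *$O(1)$ in time $2^{(\kappa+2)^{O(1)}}(n+m)^{O(1)}$.*

**Proof:** Let $\tau_C$ be the length of a shortest cover for the instance in $F_C$. By Proposition 7 it suffices to show that $\sum_C\tau_C$ and the length of the tree in Step 3 are both $O(\tau)$.

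Let $\Gamma_C\subseteq F_C$ be the part of $\Gamma$ within distance $2r$ of the targets of $C$. Call a component of $\Gamma_C$ *useful* if it meets a viewing region of $C$. A useful component other than $\Gamma$ itself has length at least $r$, because it runs from distance at most $r$ to distance $2r$ from $C$. Joining each useful component to $s_C$, at cost at most $(\beta+1)r$ each, gives a cover in $F_C$.

Suppose $L_0\le r$, so the only root is $s$. If $\Gamma_C=\Gamma$, then $\tau_C\le\tau$. Otherwise there are at most $\tau/r$ useful components, and again $\tau_C=O(\tau)$.

Suppose $L_0>r$. Then $|\Gamma|>r$, so every useful component has length at least $r$. Hence

$$
|\Gamma_C|\ge r\qquad\text{and}\qquad\tau_C\le(\beta+2)|\Gamma_C| .
$$

Given a point $x$ of some $\Gamma_C$, fix a target $T$ within $2r$ of $x$. Whenever $x\in\Gamma_{C'}$, some target of $C'$ is within $4r$ of $T$, so $T$ belongs to the set that defines $C'$. Thus $x$ lies in $O(1)$ of the sets $\Gamma_{C'}$, and $\sum_C|\Gamma_C|=O(\tau)$.

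It follows that $\sum_C\tau_C=O(\tau)$ and that there are $O(\tau/r)$ clusters. Each root is within $r$ of $\Gamma$, so the tree in Step 3 has length $O(\tau)$. $\square$

**Remark:** If every obstacle has diameter greater than $c_0r$, then $\kappa=0$. The ratio is then constant for any number of obstacles and arbitrarily narrow passages.

## VII. Limits on Path Length Bounds

This section shows which features of Theorems 4 and 8 cannot be removed. The proofs are in Appendices B and C.

**Proposition 9:** *There is an $\varepsilon_0>0$ such that, unless P = NP, no polynomial time algorithm approximates the coverage problem within $1+\varepsilon_0$, even when $F$ is a simple polygon.*

**Proposition 10:** *For every $\delta\in(0,1)$ there is a $c>0$ with the following property. Unless P = NP, there is no constant $C$ for which a polynomial time algorithm always finds a feasible path of length at most*

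$$
\big(C+c\log(h+2)\big)\,l_{opt}+C\,r\,h^{1-\delta}.
$$

Since $\kappa\le h$, Proposition 10 also excludes a ratio of order $o(\log\kappa)$.

## VIII. Conclusion

Limited range coverage of targets among polygonal obstacles reduces, with the loss of a constant factor, to group Steiner tree instances whose size depends only on the local obstacle count. The resulting guarantee does not deteriorate with the areas of the viewing regions or with the number of vertices. For bounded $\kappa$ the ratio is constant, and unless P = NP it cannot be made arbitrarily close to one.

Two questions are left open here. Our bounds on the best polynomial time ratio are $\Omega(\log\kappa)$ and $O(\log^2\kappa)$, which differ by a logarithmic factor. Also, practical use would require small explicit constants, most importantly in Proposition 3.

## Appendix A. Proof of Lemma 6

We use the sign pattern bound [18]: $k$ real polynomials of bounded degree in a bounded number of variables realize $(k+1)^{O(1)}$ sign vectors.

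**Doors:** Mark the points of $R$ to which the $q$ segments project. Mark $h$ more points so that cutting $R$ at all marks leaves a forest. In each tree of this forest, consider the subtree spanned by the marked ends. Next to each of its branching nodes, mark one point on each of the three branches.

There are now $O(q+h)$ marks, and they cut $R$ into trees with at most three marked ends each. The vertical chords over the marks are called *doors*. We choose the new marks so that no door contains a target or a vertex.

A sight segment from a target $T$ to one of the given segments meets a first door $A$. Its projection reaches $A$ along one of at most three paths of $R$. Two segments from $T$ that project onto the same path cross the same vertical chords, so the triangle between them lies in $F$. The points of $A$ seen along a fixed path therefore form a closed interval $I$.

Let $\Sigma(T,I)$ be the set of given segments that $T$ sees by a sight segment meeting $I$. The record of $T$ is a union of at most three such sets. It suffices to count these sets for one door $A$, at abscissa $a$, with $T$ on its left. A segment $\sigma\subseteq A$ belongs to $\Sigma(T,I)$ exactly when it meets $I$. It remains to consider a segment $\sigma$ at abscissa $b>a$.

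**Classes of sight lines:** Regard nonvertical lines as affine functions. Call a line *clear* if its part over $[a,b]$ lies in $F$ and joins $A$ to $\sigma$. Then $\sigma\in\Sigma(T,I)$ exactly when a clear line passes through $T$ and $I$.

Fix one point in each obstacle. Classify the clear lines by which of the fixed points with abscissa in $(a,b)$ lie above them. This gives $O(h^2+1)$ classes, each compact.

For two lines of one class, the region between them over $[a,b]$ has its boundary in $F$ and contains no fixed point. So this region lies in $F$, and every line that stays between the two over $[a,b]$ belongs to the class. In particular, each class is convex.

Let $\ell_-$ and $\ell_+$ have the least and the greatest slope in a class. Suppose a line $\ell$ of the class passes through $T=(x,y)$. If $y>\ell_-(x)$, then $\ell>\ell_-$ on $[a,b]$. The line through $(a,\ell(a))$ and $(b,\ell_-(b))$ would then belong to the class and have smaller slope than $\ell_-$. Hence $y\le\ell_-(x)$, and symmetrically $y\ge\ell_+(x)$. So some convex combination of $\ell_-$ and $\ell_+$ passes through $T$.

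**Counting:** Among the lines through $T$, those of one class form an interval, and so do those that meet $I$. If these intervals intersect, the first contains an end of the second or lies inside it. Therefore $\sigma\in\Sigma(T,I)$ if and only if one of the following holds.

- The segment $\sigma$ meets one of the two maximal segments in $F$ that start at $T$ and pass through the ends of $I$.
- For some class, a convex combination of $\ell_-$ and $\ell_+$ passes through $T$ and meets $I$.

The lines $\ell_\pm$ do not depend on $T$. Take as variables the coordinates of $T$, of the ends of $I$, and of the far ends of the two maximal segments. For each $\sigma$ and each class, the conditions above are decided by the signs of a bounded number of polynomials of bounded degree in these variables. This makes $O(q(h^2+1))$ polynomials in all, and the sign pattern bound completes the proof. $\square$

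## Appendix B. Proof of Proposition 9

We reduce from vertex cover, as is common for neighborhood problems [4]. In cubic graphs it is NP-hard to approximate within some constant greater than one [1]. Subdividing every edge twice raises the optimum by the number of edges, which is at most three times the optimum. So the problem remains hard on graphs of maximum degree three, without isolated vertices, that come with a proper 3-coloring. Let such a graph have $\nu$ vertices and minimum vertex cover size $k\ge\nu/4$.

**The room:** Put $a=A\nu$, for a large constant $A$ chosen below. Let $\varphi$ be the minimum of the signed distances, positive upward, to the three lines $y=0$ and $y=\frac5{12}(\pm x-a)$. It is concave and 1-Lipschitz. The *room* is the trapezoid $\{\varphi\ge0,\ y\le r/2\}$, where $r$ is a sufficiently large polynomial in $\nu$. The *floor* $\Phi$ is the part of its lower boundary with $|x|\le3a$. It consists of three segments, and $|\Phi|\le7a$.

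Assign one floor segment to each color. For each vertex $v$, place a point $p_v$ with $\varphi(p_v)=1$ over the middle third of the segment of its color. Keep the abscissas at least $A/2$ apart, and make the lines $p_up_v$ of distinct edges have distinct slopes. This can be done one point at a time with polynomially bounded denominators, since each point has only $O(\nu)$ forbidden positions.

**Edge targets:** For each edge $uv$, place a target $T_{uv}$ above the line $p_up_v$, at Euclidean distance $r$ from both points. This line has slope at most $5/12$ in absolute value. So $T_{uv}$ lies above the room, and $\varphi(T_{uv})\ge1+r/2$. Add the triangle $T_{uv}p_up_v$ to the room. For large $r$, the parts of these triangles above the room are disjoint spikes, so the result is a simple polygon.

Consider the sector of radius $r$ with apex $T_{uv}$ and corners $p_u,p_v$. The tangents to its arc at the two corners meet at a point $z$ within $O(a^2/r)$ of the midpoint of $p_up_v$. As $u$ and $v$ have different colors, $\varphi(z)=\Omega(a)$.

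Hence, for an absolute constant $\gamma>0$ and $w\in\{u,v\}$, the concave function $\varphi(x)-1-\gamma\|x-p_w\|$ is nonnegative at the three corners of the triangle $p_wzT_{uv}$. It is therefore nonnegative on that triangle. The two triangles cover the sector, so every point $x$ of the sector satisfies

$$
\varphi(x)\ge1+\gamma\min\{\|x-p_u\|,\|x-p_v\|\}. \tag{5}
$$

In particular, the sector lies in the polygon and is the viewing region of $T_{uv}$. Choose $A\ge8(1+1/\gamma)$.

**Floor targets:** Put $\varepsilon=1/\nu$. Choose $M\ge|\Phi|/(2\varepsilon)-O(1)$ points along $\Phi$ whose open $\varepsilon$-discs are disjoint. At each of them attach a tiny bent niche, containing a target that is visible only within distance $1/M$ of the point. The targets in the first and last niches are $T_1$ and $T_n$.

**Upper estimate:** Follow the floor, enter every niche, and make a detour of length 2 to $p_w$ for each $w$ in a minimum vertex cover. This shows

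$$
l_{opt}\le|\Phi|+2k+O(1).
$$

**Lower estimate:** Take a feasible path of length $l$. It spends length at least $2(\varepsilon-1/M)$ in each disc except the first and last, which totals $|\Phi|-O(1)$. Call its maximal subpaths outside the $\varepsilon$-neighborhood of $\Phi$ *excursions*. Their total length is at most $l-|\Phi|+O(1)$.

For each edge $uv$, choose a point where the path meets its sector, and select the vertex whose point $p_u$ or $p_v$ is nearer to it. The selected vertices form a vertex cover, of size $k'\le\nu$. By (5), every chosen point lies on an excursion.

Suppose an excursion of length $\lambda$ selects $j\ge1$ distinct vertices. Then $\lambda\ge2(1-\varepsilon)$. Along the excursion $\varphi\le\varepsilon+\lambda/2$, so by (5) the selected points $p_w$ are within $(1+1/\gamma)\lambda$ of one another. If $j\ge2$, two of them are at least $(j-1)A/2\ge jA/4$ apart, and so $\lambda\ge2j$. In all cases $\lambda\ge2(1-\varepsilon)j$. Summing gives

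$$
2k'\le l-|\Phi|+O(1).
$$

Since $|\Phi|\le28Ak$, a path with $l\le(1+\varepsilon_0)l_{opt}$ yields $k'\le(1+15A\varepsilon_0)k+O(1)$. For small $\varepsilon_0$ this contradicts the hardness of vertex cover.

Finally, round the apexes $T_{uv}$ to rational points so that each sector moves by at most $1/\nu$. There are $O(\nu)$ sectors, and the lower estimate holds for arbitrary paths in the plane. So both estimates change by $O(1)$. $\square$

## Appendix C. Proof of Proposition 10

We reduce from set cover, as Mitchell [16] does for watchman routes, and absorb the additive term by using many copies. There is a $c_1>0$ such that set cover with at most $N$ elements and $N$ sets is NP-hard to approximate within $c_1\log N$ [19]. Number the elements $i$ and the sets $S_j$ by integers in $[1,N]$, and let $k$ be the optimum.

**Construction:** Put $M=200N^4$, $\ w=1/(100N^2)$ and $r=M-N$. For each incidence $i\in S_j$, define the *corridor*

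$$
\{(x,y):\ 0\le x\le M,\ |y-f_{ji}(x)|\le w\},\qquad f_{ji}(x)=j+(i-j)x/M .
$$

One copy consists of these corridors, the *spine* $[-1,0]\times[0,N+1]$, and a target $(M,i)$ for each element. Stack $Q=N^{\lceil9/\delta\rceil}$ copies vertically, so that their spines form one rectangle. Place $T_1$ and $T_n$ at its bottom. The domain has $h=O(QN^4)$ obstacles, and so $rh^{1-\delta}=O(Q)$.

**Upper estimate:** The segment from $(0,j)$ to $(N+1,j)$ lies in every corridor of $S_j$. Its right end observes all targets of $S_j$ within range $r$. Hence $l_{opt}=O(QNk)$.

**Lower estimate:** An element target can be observed only from abscissa at least $N$, and only from its own copy. For $0<x\le M/(10N)$, the corridors of $S_j$ stay within $1/10+w$ of the line $y=j$.

We claim that a point in this part of a corridor of $S_j$ sees no element target outside $S_j$. Let the graph of an affine function $g$ be a sight line from such a point to $(M,i)$. There are at most $N^2$ corridors, all convex. So one of them, with center line $f_{j'i'}$, contains the sight line over an interval of length at least $M/(2N^2)$. Then $|g-f_{j'i'}|\le w+4wN^2\le1/20$ on $[0,M]$. Evaluating at $M$ gives $i'=i$, and evaluating at the viewpoint gives $j'=j$. Thus $i\in S_j$.

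Given a feasible path of length $l$, consider its maximal subpaths in $x>0$ that reach abscissa $N$. If such a subpath stays in $x\le M/(10N)$, it stays in the corridors of one set, and we select that set. Otherwise its length exceeds $N^2$, and we select all sets. In each copy this produces a set cover, with path length at least $N$ for each selected set. Some copy therefore gives a cover of size at most $l/(QN)$.

An algorithm with the stated guarantee would thus find a set cover of size $O\big(C+(c/\delta)\log N\big)\,k$. When $c$ is a small multiple of $\delta$ and $N$ is large, this is below $c_1k\log N$. $\square$
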